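# Universal Port Gains with Application to the Locality of Maximizing the Algebraic Connectivity of a Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how many rounds of communication are needed to approximate the optimal port gains in the model of Zhang, Wei, Yi and Hu (2018). Each of the $N$ base stations of a connected network divides a unit budget among its links so as to maximize the algebraic connectivity. Local computation is not restricted. For large $N$ and $42\ln N\le r\le N/480$, we show that the best worst-case approximation ratio after $r$ rounds exceeds one by
$$\min\{\sqrt N/r,\ N/r^2\},$$
up to a factor $O(\ln^5N)$. The lower bound applies to every distributed algorithm. The upper bound comes from a structural result: every connected network has one choice of gains $w$ such that $1/\lambda_k(w)\le 1/\lambda_k(w')+O(N\ln N)$ for all gains $w'$ and all Laplacian eigenvalues $\lambda_k$, $k\ge2$. This holds as an inequality between pseudoinverses, and in that form an additive term of order $N$ is necessary.

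## 1 Introduction

The algebraic connectivity depends on the whole network, while a base station hears only from its neighbours. Hence a distributed method that maximizes it has to move information over some distance, and this distance bounds its number of iterations from below.

Zhang et al. (2018) consider stations with equal budgets, where the weight of a link is the sum of the port gains at its two ends. They apply a projected primal-dual flow to a smoothed reformulation, and they rescale the budgets to reduce the number of iterations. Simonetto et al. (2013) treat mobile robots and let the size of the neighbourhoods be adjusted to trade communication for connectivity. Kempton et al. (2018) adapt edge weights by means of decentralized spectral estimates. For the fastest mixing chain, Boyd et al. (2004) compare local heuristics with the optimum, and the guarantee deteriorates with the maximum degree. Maus and de Vos (2025) show that estimating the *value* of the spectral gap within a factor of two takes a number of rounds proportional to the diameter. Kwok et al. (2022) maximize higher eigenvalues, with a separate reweighting for each. Trade-offs between radius and approximation ratio are known for covering and packing linear programs (Kuhn et al., 2016), but we know of no published one for port gains.

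This paper makes two contributions. The first is the trade-off between rounds and accuracy (Theorem 10). With unrestricted local computation, the worst-case number of rounds needed for the ratio $1+\delta$ is, up to powers of $\ln N$,
$$\sqrt{N/\delta}\quad\text{if }1/N\le\delta\le1,\qquad\qquad \sqrt N/\delta\quad\text{if }1\le\delta\le\sqrt N .$$
The diameter does not appear, although it can be of order $N$. The lower bound limits what any choice of smoothing, rescaling and step size can achieve in the method of Zhang et al. (2018).

The second contribution is that the slow modes of a network hardly compete for the budget. A single choice of gains is optimal for all relaxation times $1/\lambda_k$ at once, up to an additive $O(N\ln N)$ and with no multiplicative loss (Theorem 7).

## 2 Preliminaries and Notations

Let $\mathcal G(\mathcal V,\mathcal E)$ be a connected simple undirected graph with $N\ge3$ stations, and let $\mathcal N(i)$ be the set of neighbours of $i$. Station $i$ gives the gain $w_{ij}\ge0$ to its link with $j$, subject to $\sum_{j\in\mathcal N(i)}w_{ij}=1$. The set of all such $w$ is denoted as $\mathcal W$.

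The Laplacian with link weights $w_{ij}+w_{ji}$ is $L_w$. Its eigenvalues are $0=\lambda_1(w)\le\dots\le\lambda_N(w)$ and its pseudoinverse is $L_w^+$. The function $\lambda_2(w)$ is concave, and its maximum over $\mathcal W$ is denoted as $\lambda^*$. The letters $c,C$ stand for positive absolute constants, which may change from line to line.

A matrix $U\in\mathbb R^{\mathcal V\times d}$ has rows $U_i$ and columns $u^k$. For a weight $\phi:\mathcal V\to(0,\infty)$, define
$$E_{\phi,w}(U)=\sum_i\phi_i\sum_{j\in\mathcal N(i)}w_{ij}\|U_i-U_j\|^2,\qquad \|U\|_\phi^2=\sum_i\phi_i\|U_i\|^2,$$
$$Q_\phi(U)=\max_{w\in\mathcal W}E_{\phi,w}(U)=\sum_i\phi_i\max_{j\in\mathcal N(i)}\|U_i-U_j\|^2 .$$
The index $\phi$ is dropped when $\phi\equiv1$. The weight is *$\theta$-smooth* if $|\ln\phi_i-\ln\phi_j|\le\theta$ on every link. The functional $Q$ appears in Bobkov et al. (2000) and Louis et al. (2013). Note that $\sqrt{Q_\phi}$ is a seminorm. Since $E_w(v)=v^TL_wv$, every $v\in\mathbb R^{\mathcal V}$ with mean $\bar v$ satisfies
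$$\lambda^*\|v-\bar v\mathbf 1\|^2\le Q(v).\tag{1}$$

We use the following standard facts.

- *Minimax.* Let $f(x,p)$ be continuous, convex in $x$, and affine in $p$ on a compact convex set. Then $f$ has a saddle point if $x$ ranges over a compact convex set, or over $\mathbb R^n$ with $f$ coercive in $x$ uniformly in $p$.
- *Helly.* Compact convex sets in $\mathbb R^n$ have a common point if every $n+1$ of them do.
- *Difference body.* A convex polygon $\Pi$ satisfies $\mathrm{area}(\Pi-\Pi)\le6\,\mathrm{area}(\Pi)$ (Rogers & Shephard, 1957).

Denote as $\|x\wedge y\|$ the area of the parallelogram spanned by $x$ and $y$. The next lemma says that in a lightly loaded network of springs, the forces at most nodes are nearly collinear. Its planar case is a discrete form of the compensated integrability of Serre (2018, 2021). We include a proof based on the reciprocal figures of Maxwell (1864).

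**Lemma 1.** *Let $c_{ij}=c_{ji}\ge0$, $V_i\in\mathbb R^d$, $F_{ij}=c_{ij}(V_j-V_i)$ and $b_i=-\sum_jF_{ij}$. Then*
$$\sum_i\sum_{j,l}\|F_{ij}\wedge F_{il}\|\le6B^2,\qquad B=\sum_i\|b_i\|.$$

**Proof.** First let $d=2$. Draw each segment $[V_i,V_j]$ with tension $\|F_{ij}\|$, and draw from each $V_i$ a ray in the direction $b_i$ with tension $\|b_i\|$. Call those with positive tension strings. At a point $P$, list the vector "tension times outgoing unit direction" for each string leaving $P$. A string that passes through $P$ is listed in both directions. The listed vectors sum to zero.

Along a path in general position, add at each crossing of a string its tension times the unit normal pointing to the side that is entered. A small loop around $P$ gives the sum of the listed vectors rotated by a right angle, which is zero. Since the plane is simply connected, these sums define a locally constant function $g$, with values in $\mathbb R^2$, on the complement of the strings. Following a straight path shows that
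$$\langle g(y)-g(x),y-x\rangle\ge0.\tag{2}$$

The values of $g$ around $P$ span a convex polygon $\Pi_P$, whose sides are the rotated listed vectors in angular order. By (2), $\langle\xi-\xi',P-P'\rangle\ge0$ for all $\xi\in\Pi_P$ and $\xi'\in\Pi_{P'}$. Hence the polygons of distinct points have disjoint interiors.

A large circle meets only the rays, so each coordinate of $g$ varies on it within an interval of length $B/2$. By (2) on horizontal and vertical lines, the same intervals contain the coordinates of $g$ inside the circle. Therefore $\sum_P\mathrm{area}(\Pi_P)\le B^2/4$.

The Minkowski sum of the sides of $\Pi_P$ is a translate of $\Pi_P-\Pi_P$, and its area is the sum of $\|f\wedge f'\|$ over unordered pairs of listed vectors. The sum over ordered pairs is thus at most $12\,\mathrm{area}(\Pi_P)$. The list contains every nonzero $F_{ij}$ with $V_i=P$, so the planar inequality holds with the constant $3$.

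For general $d$, apply this to the images of the $V_i$ under a standard Gaussian linear map $G:\mathbb R^d\to\mathbb R^2$ and take expectations. We have $\mathbb E\|Gx\wedge Gy\|=\|x\wedge y\|$, and Minkowski's inequality gives $\mathbb E(\sum_i\|Gb_i\|)^2\le2B^2$. ∎

## 3 Problem Formulation and Lower Bound

The stations are labelled $1,\dots,N$. Initially each knows $N$, its own label and the labels of its neighbours. An *$r$-local rule* determines the gains of each station from its label, from $N$, and from the neighbour lists of the stations within distance $r$ of it. Define
$$\rho(N,r)=\inf_{r\text{-local rules}}\ \max_{\mathcal G}\ \frac{\lambda^*}{\lambda_2(w)},\qquad \Delta(N,r)=\min\Big\{\frac{\sqrt N}{r},\frac N{r^2}\Big\},$$
where $w$ is the output of the rule on the connected network $\mathcal G$.

Every deterministic algorithm with $r$ rounds is an $r$-local rule. Conversely, any such rule can be run in $r$ rounds by forwarding the set of known links, which takes $N(N-1)/2$ bits per message. Randomization does not improve the expected value of $\lambda_2$, because by concavity the expected gains do at least as well.

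The lower bound places a group of relays in front of many identical arms. Two arms lead to most of the network, but the relays cannot see which two.

**Proposition 2.** *Let $N\ge480^2$ and $1\le r\le N/480$. For every $r$-local rule there is a network on which*
$$\frac1{\lambda_2(w)}\ge\frac1{\lambda^*}+\frac N{64}\qquad\text{and}\qquad\frac1{\lambda^*}\le\frac{CN}{\Delta(N,r)} .$$
*In particular, $\rho(N,r)\ge1+c\,\Delta(N,r)$.*

**Proof.** Put $K=24\lceil\sqrt N/r\rceil$ and $t=\lfloor N/(10Kr)\rfloor$. Since $10Kr\le240(\sqrt N+r)\le N$, we have $t\ge1$ and $t\ge N/(20Kr)$.

*The network.* An arm consists of hubs $h_0,\dots,h_r$ and $r$ layers of $t$ connectors. A connector in layer $q$ is adjacent to $h_{q-1}$ and $h_q$ only. Take $K$ arms and $K'\in\{K,K+1\}$ relays, and join every relay to the hub $h_0$ of every arm. This uses at most $5Krt\le N/2$ stations. Choose $K'$ so that an even number $2M$ of stations remains. Then $M\ge N/4$. Two arms are now *loaded* by attaching $M$ of the remaining stations, as leaves, to the hub $h_r$ of each.

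The hubs $h_r$ are at distance $2r+1$ from the relays, so the gains of the relays do not depend on which arms are loaded. We load the two arms that receive the least from the relays. Together they receive at most $2K'/K\le4$.

Average $w$ over the automorphisms that permute the relays, permute stations within a layer or within a set of leaves, and exchange the loaded arms. This does not decrease $\lambda_2$. We may assume $\lambda_2(w)>0$.

For an arm, let $A$ be the principal submatrix of the Laplacian on its stations, including any leaves. Let $T=\lambda_{\max}(A^{-1})$, and let $g$ be the total weight between its hub $h_0$ and the relays. Denote as $A_0,T_0,g_0$ the values for a loaded arm under $w$. Then $g_0\le2+1=3$. Placing the lowest eigenvector of $A_0$ on one loaded arm and its negative on the other gives
$$1/\lambda_2(w)\ge T_0.\tag{3}$$
A current from the leaves to the relays crosses $2r$ disjoint cuts of weight at most $t+1\le2t$, and one cut of weight $g_0$. Testing $A_0^{-1}$ on the indicator of the leaves and using Thomson's principle, we get
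$$T_0\ge M\Big(\frac13+\frac rt\Big)\ge\frac N{12}+\frac52Kr^2.\tag{4}$$

*Competing gains.* In both competitors below, every relay gives $1/2$ to each loaded arm, and the weight between a hub and a relay does not depend on the relay. For a vector $f$ whose entries on the relays sum to zero, the energy is then the sum of $f^TAf$ over the arms plus at least $\sum_{\text{relays}}f_y^2$. By the Courant–Fischer theorem,
$$1/\lambda^*\le\max\{1,\ \max_{\text{arms}}T\}.\tag{5}$$

Call the gains on an arm *standard* if $h_0$ divides its budget evenly among the relays and each connector divides its budget evenly. Every hub $h$ then satisfies $f_h^2\le(1/g+4r/t)f^TAf$. Every other station has a link of its own to a hub, of weight at least $1/2$. Hence a standard arm with $n$ stations has
$$T\le2n(1/g+4r/t)+4 .$$
An unloaded standard arm has $n\le3rt$ and $g\ge1$, so that
$$T\le N/K+28r^2\le T_0-N/64\tag{6}$$
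by (4) and $K\ge24$. A loaded standard arm has $n\le N/2$ and $g\ge K/2$. Making all arms standard, we obtain from (5)
$$1/\lambda^*\le2N/K+81Kr^2\le C(\sqrt N\,r+r^2)\le CN/\Delta(N,r).$$

For the second competitor, make the unloaded arms standard and let the stations of the loaded arms keep their gains from $w$. Denote the values for a loaded arm as $A_1,T_1,g_1$, where $g_1\ge K/2\ge12$. Only the diagonal entry at $h_0$ has changed, and $A_0\mathbf 1=g_0e_{h_0}$. The Sherman–Morrison formula gives
$$A_0^{-1}=A_1^{-1}+(1/g_0-1/g_1)\mathbf 1\mathbf 1^T .$$

Let $f$ be the positive unit eigenvector of $A_1$ for the eigenvalue $1/T_1$. It is unique, so it depends only on the distance from $h_0$. Summing the eigenvalue equation over the stations beyond any given distance shows that $f$ increases along the arm. Thus $f\ge N^{-1/2}$ on the leaves, and $(\mathbf 1^Tf)^2\ge N/16$. It follows that
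$$T_0\ge T_1+\Big(\frac13-\frac1{12}\Big)\frac N{16}=T_1+\frac N{64}.$$
Together with (3), (5) and (6), this proves the statement. ∎

## 4 Universal Port Gains

A station with a limited view does not know which mode of the network will be the slowest. We therefore look for gains that serve all slow modes. In this section, the graph is connected and has between $2$ and $N$ stations.

### 4.1 Dual Formulation

**Definition 3.** The gains $w$ are *$(\alpha,\beta)$-universal for $\phi$* if for every $u\in\mathbb R^{\mathcal V}$ there is $v\in\mathbb R^{\mathcal V}$ such that
$$\frac{Q_\phi(v)}\alpha+\frac{\|u-v\|_\phi^2}\beta\le E_{\phi,w}(u).\tag{7}$$

In words, a vector with low energy under $w$ is close to one that has low energy under all gains.

**Lemma 4.** *Suppose that for every $U$ with $N^2$ columns there is $V$ such that*
$$\frac1\alpha\sum_kQ_\phi(v^k)+\frac1\beta\|U-V\|_\phi^2\le Q_\phi(U).\tag{8}$$
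*Then the $(\alpha,\beta)$-universal gains for $\phi$ form a nonempty compact convex set.*

**Proof.** Let $P(u)$ be the minimum over $v$ of the left hand side of (7). It is homogeneous of degree two. The universal gains are the intersection of the compact convex sets $\{w\in\mathcal W:E_{\phi,w}(u)\ge P(u)\}$, which lie in a space of dimension less than $N^2$. By Helly's theorem it suffices to consider $N^2$ vectors $u^k$.

For a probability vector $\pi$, apply (8) to the columns $\sqrt{\pi_k}u^k$. This gives
$$\max_{w\in\mathcal W}\sum_k\pi_k\big(E_{\phi,w}(u^k)-P(u^k)\big)\ge0 .$$
By the minimax theorem, one $w$ makes all the differences nonnegative. ∎

### 4.2 Additive Approximation

On the left of (8) each column chooses its own steepest link at each station, while on the right all columns share one link. We pass from right to left in small steps. Each step tilts the columns by bounded factors, and Lemma 1 pays for the resulting disagreement about the steepest link.

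**Lemma 5.** *Let $\phi$ be $\theta$-smooth with $\theta\le1$, let $S$ be diagonal with entries $\pm1$, and put $\beta_0=96N$. For every $U$, the strictly convex function*
$$\Psi(V)=\tfrac12Q_\phi\big(V(I+\tfrac12S)^{1/2}\big)+\tfrac12Q_\phi\big(V(I-\tfrac12S)^{1/2}\big)+\frac{\|U-V\|_\phi^2}{\beta_0}$$
*satisfies $\min_V\Psi(V)\le(1+\beta_0\theta^2)Q_\phi(U)$.*

**Proof.** For $w',w''\in\mathcal W$, denote
$$H=\tfrac12E_{\phi,w'}\big(V(I+\tfrac12S)^{1/2}\big)+\tfrac12E_{\phi,w''}\big(V(I-\tfrac12S)^{1/2}\big),\qquad J=\frac{\|U-V\|_\phi^2}{\beta_0}.$$
By the minimax theorem, it suffices to fix $w',w''$ and find $V$ with $H+J\le(1+\beta_0\theta^2)Q_\phi(U)$.

For $p\in\mathcal W$, put $w=\frac14w'+\frac14w''+\frac12p$. Let $(V,p)$ be a saddle point of $E_{\phi,w}(V)+J$, minimized in $V$ and maximized in $p$. Then $E_{\phi,p}(V)=Q_\phi(V)$ and
$$\sum_j(\phi_iw_{ij}+\phi_jw_{ji})(V_i-V_j)=\phi_i(U_i-V_i)/\beta_0.\tag{9}$$
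Write $E=E_{\phi,w}(V)$. Convexity and (9) give
$$Q_\phi(U)\ge E_{\phi,w}(U)\ge E+2J.\tag{10}$$

For row vectors $x,y$, we have
$$xSx^T-ySy^T\le\|x+y\|\,\|x-y\|=\sqrt{(\|x\|^2-\|y\|^2)^2+4\|x\wedge y\|^2}.$$
The root is at most $\big|\|x\|^2-\|y\|^2\big|+2\|x\wedge y\|$, and hence
$$\tfrac12x(I+\tfrac12S)x^T+\tfrac12y(I-\tfrac12S)y^T\le\tfrac14\|x\|^2+\tfrac14\|y\|^2+\tfrac12\max\{\|x\|^2,\|y\|^2\}+\tfrac12\|x\wedge y\| .$$
Take $x=V_j-V_i$ and $y=V_l-V_i$, multiply by $\phi_iw'_{ij}w''_{il}$, and sum over $i,j,l$. The first three terms on the right contribute at most $E$, because $E_{\phi,p}(V)=Q_\phi(V)$.

For the last term, apply Lemma 1 with
$$c_{ij}=\sqrt{\phi_i}\,w_{ij}+\sqrt{\phi_j}\,w_{ji}.$$
Since $\phi_iw'_{ij}w''_{il}\le16c_{ij}c_{il}$, we obtain $H\le E+48B^2$. By (9), the loads in Lemma 1 are
$$b_i=\frac{\sqrt{\phi_i}}{\beta_0}(U_i-V_i)+\sum_j\Big(1-\sqrt{\phi_j/\phi_i}\Big)\sqrt{\phi_j}\,w_{ji}(V_i-V_j).$$
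Here $|1-\sqrt{\phi_j/\phi_i}|\le\theta$ and $\sum_{i,j}w_{ji}\le N$. The Cauchy–Schwarz inequality gives $B\le\sqrt{NJ/\beta_0}+\theta\sqrt{NE}$, so that $48B^2\le J+\beta_0\theta^2E$. Therefore $H+J\le(1+\beta_0\theta^2)E+2J$, and the statement follows from (10). ∎

We now repeat this step with random signs until one column dominates the others. Concentrating a weight by a martingale of small tilts is the idea of stochastic localization (Eldan, 2013). Put
$$h=\lceil60\ln N\rceil,\qquad\Gamma=h\beta_0=O(N\ln N).$$

**Proposition 6.** *If $\phi$ is $\theta$-smooth with $\theta\le1$, then there are $(\alpha,\alpha\Gamma)$-universal gains for $\phi$, where $\alpha=e^{\Gamma\theta^2}/(1-N^{-2})$.*

**Proof.** We verify (8). Let $S_1,\dots,S_h$ be diagonal matrices with independent uniform signs. Put $D_0=I$ and $D_t=\prod_{q\le t}(I+\frac12S_q)$. Starting from $U^{(0)}=U$, define $U^{(t+1)}$ by letting $U^{(t+1)}D_t^{1/2}$ be the minimizer in Lemma 5 for $U^{(t)}D_t^{1/2}$ and $S_{t+1}$.

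This minimizer does not change when $S_{t+1}$ is replaced by $-S_{t+1}$. Hence
$$\mathbb E\,Q_\phi(U^{(t+1)}D_{t+1}^{1/2})+\frac1{\beta_0}\mathbb E\|(U^{(t+1)}-U^{(t)})D_t^{1/2}\|_\phi^2\le(1+\beta_0\theta^2)\,\mathbb E\,Q_\phi(U^{(t)}D_t^{1/2}).$$
In the second term, $D_t$ can be replaced by $D_{t+1}$ because of the same symmetry. It can then be replaced by $D_h$, because the later factors are independent and have mean $I$. Denote $\hat U=U^{(h)}$ and $\tau_k=[D_h]_{kk}$. Iterating, and applying the Cauchy–Schwarz inequality to the $h$ increments, we get
$$\mathbb E\,Q_\phi(\hat UD_h^{1/2})+\frac1\Gamma\sum_k\mathbb E\big[\tau_k\|\hat u^k-u^k\|_\phi^2\big]\le e^{\Gamma\theta^2}Q_\phi(U).\tag{11}$$

Let $\mathcal A_k$ be the event that $\tau_k>\tau_l$ for all $l\ne k$. These events are disjoint, so
$$Q_\phi(\hat UD_h^{1/2})\ge\sum_k1_{\mathcal A_k}\tau_kQ_\phi(\hat u^k).$$
Moreover, $\mathbb E\tau_k=1$ and
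$$\mathbb E[\tau_k(1-1_{\mathcal A_k})]\le\sum_{l\ne k}\mathbb E\sqrt{\tau_k\tau_l}\le N^2\Big(\frac{2+\sqrt3}4\Big)^h\le N^2e^{-h/15}\le N^{-2}.$$

Let $v^k$ be the mean of $\hat u^k$ under the probability measure whose density is proportional to $\tau_k1_{\mathcal A_k}$. By Jensen's inequality, the left hand side of (11) is at least
$$(1-N^{-2})\Big(\sum_kQ_\phi(v^k)+\frac1\Gamma\|U-V\|_\phi^2\Big).$$
This is (8) with the stated parameters. ∎

**Theorem 7.** *Every connected network with $N\ge3$ stations has gains $w$, with $\lambda_2(w)>0$, such that*
$$L_w^+\preceq L_{w'}^++C(N\ln N)\,I$$
*for all $w'\in\mathcal W$ with $\lambda_2(w')>0$. Consequently,*
$$\frac1{\lambda_k(w)}\le\frac1{\max_{w'\in\mathcal W}\lambda_k(w')}+CN\ln N,\qquad k=2,\dots,N.$$

**Proof.** Take $w$ from Proposition 6 with $\phi\equiv1$ and $\theta=0$. For $b\perp\mathbf 1$, let $Q^*(b)=\sup_v\big(2b^Tv-Q(v)\big)$. Since $Q\ge E_{w'}$, we have $Q^*(b)\le b^TL_{w'}^+b$. Summing along a path between the extreme entries of $v$ gives
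$$Q(v)\ge(\max v-\min v)^2/N\ge\|v-\bar v\mathbf 1\|^2/N^2,$$
so that also $Q^*(b)\le N^2\|b\|^2$. Now write $b^Tu=b^Tv+b^T(u-v)$ and use (7). Since $(\alpha-1)N^2\le2$,
$$\sup_u\big(2b^Tu-u^TL_wu\big)\le\alpha Q^*(b)+\alpha\Gamma\|b\|^2\le b^TL_{w'}^+b+(2+\alpha\Gamma)\|b\|^2 .$$
The supremum is finite for all $b\perp\mathbf 1$. Hence $\lambda_2(w)>0$ and the supremum equals $b^TL_w^+b$. The bound on the eigenvalues follows from Weyl's monotonicity theorem, since the gains with $\lambda_2(w')>0$ are dense in $\mathcal W$. ∎

### 4.3 Multiplicative Approximation

For radii below $\sqrt N$, we need $\beta$ to be smaller than $N$, at the price of a large $\alpha$. The next proof smooths $U$ by a partition of unity, as is done in Lipschitz extension (Lee & Naor, 2005).

**Proposition 8.** *If $\phi$ is $\theta$-smooth with $\theta\le1$, and $m\ge1$, then there are $(\alpha,\beta)$-universal gains for $\phi$ with*
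$$\alpha=C\Big(m+\frac{N\theta^2}m\Big)\ln^2N,\qquad\beta=\frac{CN\ln^2N}m .$$

**Proof.** First let $\phi\equiv1$. We allow the graph to be disconnected, with an empty maximum read as zero. We claim that for every $U$ there is $V$ with
$$\sum_kQ(v^k)\le58m\ln^2N\;Q(U),\qquad\|U-V\|^2\le\frac{N\ln^2N}m\,Q(U).\tag{12}$$
If $Q(U)=0$, take $V=U$. Otherwise put $\sigma^2=Q(U)/m$ and $\gamma_i=\max_{j\in\mathcal N(i)}\|U_i-U_j\|$. Define
$$V_i=\sum_{l\in\mathcal V}\pi_{il}U_l,\qquad\pi_{il}=\frac{e^{-\|U_i-U_l\|/\sigma}}{\sum_{q\in\mathcal V}e^{-\|U_i-U_q\|/\sigma}} .$$
The denominator is at least one and the entropy of $\pi_i$ is at most $\ln N$. Hence
$$\sum_l\pi_{il}\|U_l-U_i\|\le\sigma\ln N,\tag{13}$$
which gives the second bound in (12).

Call a link short if $\|U_i-U_j\|\le\sigma$. On a short link, $|\ln(\pi_{jl}/\pi_{il})|\le2\|U_i-U_j\|/\sigma\le2$, so $|\pi_{jl}-\pi_{il}|\le7\pi_{il}\gamma_i/\sigma$. It follows that
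$$|v_j^k-v_i^k|\le\frac{7\gamma_i}\sigma\sum_l\pi_{il}|u_l^k-u_i^k| .$$
The right hand side does not depend on $j$. By Minkowski's inequality and (13), its squares sum over $k$ to at most $49\gamma_i^2\ln^2N$.

Both ends of any other link have $\gamma>\sigma$, and there are at most $m$ such stations. So $i$ has at most $m$ links that are not short, and on each of them $\|V_i-V_j\|\le\gamma_i+2\sigma\ln N\le3\gamma_i\ln N$. They contribute at most $9m\gamma_i^2\ln^2N$. Summing over $i$ proves (12).

For general $\phi$ and $t\in\mathbb Z$, let
$$\mathcal V_t=\{i:|\ln\phi_i-t|<2\},\qquad\chi_t(i)=\max\{0,1-|\ln\phi_i-t|\}.$$
Note that $\sum_t\chi_t=1$. Obtain $V^t$ from (12) on the subgraph induced by $\mathcal V_t$, and put $V_i=\sum_t\chi_t(i)V_i^t$. On every link,
$$V_j-V_i=\sum_t\chi_t(j)(V_j^t-V_i^t)+\sum_t(\chi_t(j)-\chi_t(i))(V_i^t-U_i).$$
A coefficient is nonzero only if $i,j\in\mathcal V_t$, and $|\chi_t(j)-\chi_t(i)|\le\theta$. Each station lies in at most four of the sets $\mathcal V_t$, and on $\mathcal V_t$ the weight $\phi$ is within a factor $e^2$ of $e^t$. Multiplying (12) by $e^t$ and summing over $t$, we get
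$$\sum_kQ_\phi(v^k)\le C\Big(m+\frac{N\theta^2}m\Big)\ln^2N\;Q_\phi(U),\qquad\|U-V\|_\phi^2\le\frac{CN\ln^2N}mQ_\phi(U).$$
The statement follows from Lemma 4. ∎

## 5 Local Algebraic Connectivity Maximization

### 5.1 Construction of the Rule

Each station computes universal gains for the balls that contain it and averages them. Averaging the solutions of local subproblems is also how Kuhn et al. (2016) treat linear programs.

**Proposition 9.** *Let $6\le s\le N$ and $R=\lceil2s\ln N\rceil$. Suppose that every connected graph with between $2$ and $N$ stations has $(\alpha,\beta)$-universal gains for every $(4/s)$-smooth weight, where $\alpha\ge1$. Then*
$$\rho(N,3R)\le\Big(1+\frac{10}s\Big)^2\alpha+\frac{576\,\beta}{s^2}.$$

**Proof.** Every station can tell whether the diameter is at most $3R$. If it is, all stations see the whole network and choose the optimal gains of least norm. Assume from now on that the diameter exceeds $3R$.

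*The rule.* Let $\mathcal B_z$ be the ball of radius $R$ around station $z$. For $i\in\mathcal B_z$, put
$$\psi_z(i)=e^{-\mathrm{dist}(z,i)/s},\qquad\kappa_z(i)=\psi_z(i)-e^{-R/s},$$
and let both vanish outside $\mathcal B_z$. Denote $Z_i=\sum_z\psi_z(i)\ge1$ and $Z_i'=\sum_z\kappa_z(i)$. If $\kappa_z(j)>0$, all neighbours of $j$ lie in $\mathcal B_z$. For neighbours $i,j$,
$$|\kappa_z(j)-\kappa_z(i)|\le\frac2s\psi_z(i),\qquad0\le Z_i-Z_i'\le\frac1N\le\frac1s.\tag{14}$$
Hence $(1-3/s)Z_i\le Z_j'\le Z_j\le(1+3/s)Z_i$, and the weight $\phi^z_i=\psi_z(i)/Z_i$ is $(4/s)$-smooth on $\mathcal B_z$.

Let $w^z$ be the $(\alpha,\beta)$-universal gains of least norm for $\phi^z$ on the subgraph induced by $\mathcal B_z$, extended by zero. Station $i$ outputs
$$w_{ij}=\sum_z\phi_i^zw_{ij}^z .$$
These gains are feasible because $\sum_z\phi_i^z=1$. They depend only on the stations within distance $3R$ of $i$.

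*A bound on $\lambda^*$.* By (14),
$$\sqrt{Q(\kappa_z)}\le\frac2s\|\psi_z\|\le\frac2s\big(\|\kappa_z\|+N^{-3/2}\big)\le\frac4s\|\kappa_z\| .$$
For two centres more than $3R$ apart, the functions $\kappa_z$ have disjoint supports. Applying (1) to a nonzero combination of them with mean zero gives
$$\lambda^*\le32/s^2.\tag{15}$$

*The approximation ratio.* Let $u\perp\mathbf 1$ be a unit eigenvector for $\lambda_2(w)$. For each $z$, apply (7) to the restriction of $u$ to $\mathcal B_z$, and call the result $v^z$. Put
$$X_i=\sum_z\phi_i^z\max_{j\in\mathcal N(i)\cap\mathcal B_z}(v_j^z-v_i^z)^2,\qquad Y_i=\sum_z\phi_i^z(v_i^z-u_i)^2,$$
where the sums run over the balls that contain $i$. With $X=\sum_iX_i$ and $Y=\sum_iY_i$,
$$\lambda_2(w)=\sum_zE_{\phi^z,w^z}(u)\ge X/\alpha+Y/\beta.\tag{16}$$

Define $v_i=\sum_z\kappa_z(i)v_i^z/Z_i'$. Then $|v_i-u_i|\le(Z_i/Z_i')\sqrt{Y_i}\le2\sqrt{Y_i}$. For $j\in\mathcal N(i)$,
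$$Z_j'(v_j-v_i)=\sum_z\kappa_z(j)(v_j^z-v_i^z)+\sum_z(\kappa_z(j)-\kappa_z(i))(v_i^z-v_i).$$
Dividing by $Z_i$ and using (14) and the Cauchy–Schwarz inequality, we get
$$(1-3/s)|v_j-v_i|\le(1+2/s)\sqrt{X_i}+(6/s)\sqrt{Y_i}.$$
Since $s\ge6$, this implies $\sqrt{Q(v)}\le(1+10/s)\sqrt X+(12/s)\sqrt Y$. By (1) and (15),
$$\sqrt{\lambda^*}\le\sqrt{Q(v)}+\sqrt{\lambda^*}\,\|u-v\|\le\Big(1+\frac{10}s\Big)\sqrt X+\frac{24}s\sqrt Y .$$
The statement follows from (16) and the Cauchy–Schwarz inequality. ∎

### 5.2 The Trade-off and Examples

**Theorem 10.** *For $N\ge480^2$ and $42\ln N\le r\le N/480$,*
$$c\,\min\Big\{\frac{\sqrt N}r,\frac N{r^2}\Big\}\ \le\ \rho(N,r)-1\ \le\ C\ln^5N\;\min\Big\{\frac{\sqrt N}r,\frac N{r^2}\Big\}.$$
*The lower bound also holds for $1\le r<42\ln N$, and the upper bound also holds for $r>N/480$.*

**Proof.** The lower bound is Proposition 2. For the upper bound we may assume $r\le N$, since otherwise $\rho=1$. Put $s=r/(7\ln N)$ and $\theta=4/s$. Then $6\le s\le N$ and $3\lceil2s\ln N\rceil\le r$, so Proposition 9 applies.

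Suppose first that $\Gamma\theta^2\le1$. Then $r\ge\sqrt N$. Proposition 6 gives $\alpha\le1+CN\ln N/s^2$ and $\beta\le CN\ln N$. Since $1/s\le N/s^2$,
$$\rho(N,r)-1\le CN\ln N/s^2\le C\ln^3N\;\Delta(N,r).$$

Otherwise $s^2\le CN\ln N$. Proposition 8 with $m=\max\{1,\sqrt N/s\}$ gives $\rho(N,r)\le Cm\ln^2N$. If $r\le\sqrt N$, then $m\le7\ln N\,\Delta(N,r)$. If $r>\sqrt N$, then
$$\frac m{\Delta(N,r)}=49\ln^2N\;\max\Big\{\frac{s^2}N,\frac s{\sqrt N}\Big\}\le C\ln^3N .$$
In both cases the upper bound follows. ∎

**Example 11.** Consider the forward Euler discretization of the flow of Zhang et al. (2018). Let the initial values be chosen locally, and let the smoothing parameter, the scale of the budgets and the step size be any functions of $N$. One step uses two exchanges between neighbours. If the stations stop after $n\ge1$ steps and normalize their gains, they have therefore run a $2n$-local rule. By Proposition 2, for $N\ge480^2$ and $1/N\le\delta\le1$, guaranteeing the ratio $1+\delta$ requires
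$$n\ge c\sqrt{N/\delta}.$$
This remains true if the parameters are tuned with knowledge of the unlabelled graph, because all choices of loaded arms in Proposition 2 give isomorphic networks.

**Example 12.** The matrix inequality in Theorem 7 needs an additive term of order $N$, even on trees. Join a centre to three hubs and attach $M$ leaves to each hub, so that $N=3M+4$. Under any $w$ with $\lambda_2(w)>0$, two of the hubs together receive at most $2/3$ from the centre. Their links to the centre have total weight at most $8/3$, and hence series resistance at least $3/2$.

Let $b$ equal $1$ on the leaves of one of these hubs, $-1$ on the leaves of the other, and zero elsewhere. Then $b^TL_w^+b\ge\frac32M^2$. Under $w'$, let the centre give $1/2$ to each of the two hubs, and let every hub give its whole budget to the centre. Then $b^TL_{w'}^+b=\frac43M^2+2M$. Since $\|b\|^2=2M$, the additive term is at least $M/12-1$.

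## 6 Conclusion

For large $N$ and $42\ln N\le r\le N/480$, the worst-case approximation ratio attainable in $r$ rounds exceeds one by $\min\{\sqrt N/r,N/r^2\}$, up to a factor $O(\ln^5N)$. The lower bound comes from relays that cannot see which of their links matter. The upper bound comes from gains that are optimal for all relaxation times at once, up to an additive $O(N\ln N)$.

Three questions are left open: the exact powers of $\ln N$, the ratio for radii below $42\ln N$, and the cost of local computation. In particular, we have not shown that universal gains can be computed in polynomial time.
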